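# Sequential Elimination and the Core: The Price of Order Independence in Coalitional Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential elimination assesses a group of players by removing its members one at a time and adding up the values they have when they leave. The method is well defined only if the order of removal is irrelevant, and the only efficient value with this property is the Shapley value, which may lie outside the core. We ask how much efficiency must be given up to obtain an order-independent value that no coalition can block.

We answer this question for monotone totally balanced games with at most $n\ge 3$ players. For cost games, the optimal loss factor lies between $\ln\ln n-4$ and $\ln\ln n+4$. For profit games, it is $\sqrt n/(\log n)^{1/4+o(1)}$. In comparison, rescaled semivalues, including the Shapley value, lose $\Omega(\log n)$ and $\Omega(n/\log n)$, respectively. Our constructions start from the *exponential value*, the expected optimal stable vector under independent exponential weights. It is stable and order-independent in every monotone game, and on convex profit games its extension to groups is the Union Shapley value.

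## 1 Introduction

Cooperative game theory has two main ways of assessing a player. The Shapley value averages what she adds to coalitions. The core asks what she must be paid, or can be charged, so that no coalition prefers to act alone. The second approach is standard in markets [20], flow problems [9] and cost sharing [7]. In all these settings one may also want to assess groups.

Kępczyński and Skibski [10] proposed to do this by *sequential elimination*: assess one member of the group, remove her, assess the next member in the remaining game, and so on. They showed that the sum is independent of the order exactly for values that have a potential. Applied to the Shapley value, the method gives their Union Shapley value. Can assessments based on the core be extended to groups in the same way? The following example shows the obstacle and a way around it.

**Example 1.** Player $A$ owns a left glove, and players $B$ and $C$ own one right glove each. A pair is worth $1$. The only core vector is $(1,0,0)$. Let us assess the group $\{A,B\}$ with any symmetric rule that selects from the core, such as the nucleolus. Removing $A$ first gives $1+0$, while removing $B$ first gives $0+\frac12$.

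The Shapley value $(\frac23,\frac16,\frac16)$ gives $\frac23$ in both orders. However, it pays $A$ and $B$ only $\frac56$, although they can earn $1$ on their own.

Now pay $(\frac34,\frac14,\frac14)$, and split the worth equally in two-player subgames. No coalition can block, and both orders give $\frac34$. In exchange, we have paid out $\frac54$ instead of $1$. ⌟

We study the worst case of this trade-off. A value is *stable* if it satisfies all the inequalities of the core. Its *ratio* is the factor by which it undercharges the grand coalition in a cost game, or overpays it in a profit game. We consider monotone totally balanced games. There, ratio $1$ is attainable in every subgame, so any loss is due to order independence alone.

For cost games with at most $n$ players, we show that the best ratio of a stable order-independent value is $\ln\ln n$, up to an additive error of $4$. For profit games, the best ratio is $\sqrt n/(\ln n)^{1/4}$, up to a factor of $O((\ln\ln n)^{1/4})$ in either direction. Thus, the core and sequential elimination are almost compatible when costs are shared, but far from compatible when profits are shared. The values that attain these bounds depend on $n$. The lower bounds hold for all stable order-independent values, with no assumption of linearity or symmetry.

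Both constructions refine one simple rule. We draw an independent exponential weight for each player, find the stable vector that is optimal for these weights, and take its expectation. We call the result the *exponential value*. It produces the vector $(\frac34,\frac14,\frac14)$ in Example 1. Unlike the semivalues studied in [10], it is not linear, and we show that no rescaled semivalue comes close to the optimal ratios. Table 1 collects the bounds.

| | Cost games | Profit games |
|---|---|---|
| Rescaled semivalues, lower bound | $H_{n-1}/4$ | $\Omega(n/\ln n)$ |
| Rescaled semivalues, upper bound | $H_n$ | $n$ |
| Order-independent values, lower bound | $\ln\ln n-4$ | $\Omega\big(\sqrt n\,(\ln n\cdot\ln\ln n)^{-1/4}\big)$ |
| Order-independent values, upper bound | $\ln\ln n+4$ | $O\big(\sqrt n\,(\ln\ln n/\ln n)^{1/4}\big)$ |

*Table 1: The best ratio of a stable value on monotone totally balanced games with at most $n\ge3$ players. Here $H_n$ is the $n$-th harmonic number. The first two rows are Proposition 2, and the last two are Theorems 5–8.*

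**Related work.** Myerson [15] and Hart and Mas-Colell [6] characterized the Shapley value by Efficiency together with Balanced Contributions or a potential. Calvo and Santos [3] studied potentials without Efficiency and related them to path independence. The application to groups is due to [10], and Kucharczuk and Skibski [11] carried it over to network centrality.

Earlier work on the Shapley value and the core mainly identifies games in which the former belongs to the latter [19, 8, 1]. Monderer, Samet and Shapley [14] showed that every core vector is a weighted Shapley value, with weights that depend on the game.

Keeping stability while relaxing Efficiency is the idea behind the cost of stability [2] and approximate budget balance. Immorlica, Mahdian and Mirrokni [7] asked our question with cross-monotonicity in place of order independence. The largest total over elimination orders appears in the summability condition of Roughgarden and Sundararajan [17]. We know of no earlier bounds on the ratio of general order-independent values.

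Our constructions build on two known ideas. Pechersky [16] showed that the Shapley value of a convex game is the Steiner point of its core, that is, the expected optimum in a random direction. Linusson and Wästlund [12, Theorem 2.10] showed that, in the assignment problem with exponential costs, the probability of using an entry equals the expected saving from setting it to zero. The case $u=\infty$ of our Lemma 3 is their identity for a different polytope.

## 2 Preliminaries

A *game* $(N,v)$ consists of a finite set of players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. All games to which we apply our values are *monotone*: $S\subseteq T$ implies $v(S)\le v(T)$. We write $(S,v)$ for the subgame on $S\subseteq N$, and $x(T)$ for $\sum_{i\in T}x_i$.

A game can describe costs or profits. In a *cost game* $(N,c)$, a vector $x\in\mathbb R^N$ is *stable* if $x(T)\le c(T)$ for all $T\subseteq N$. In a *profit game* $(N,v)$, it is *stable* if $x(T)\ge v(T)$ for all $T\subseteq N$. Statements that cover both cases use the letter $v$.

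The *core* consists of the stable vectors with $x(N)=v(N)$. By monotonicity, core vectors are non-negative. A game is *totally balanced* if all its subgames have non-empty cores. We denote by $\mathcal C_n$ and $\mathcal P_n$ the classes of monotone totally balanced cost games and profit games with at most $n$ players.

A game is *convex* if $v(S\cup T)+v(S\cap T)\ge v(S)+v(T)$ for all $S,T$, and *concave* if the reverse inequality always holds.

A *value* $\varphi$ assigns a vector $\varphi(N,v)\in\mathbb R^N$ to every game in a class closed under subgames. We write
$$\sigma(S)=\sum_{i\in S}\varphi_i(S,v).$$

**Stability.** A value is *stable* if $\varphi(N,v)$ is stable in every game of its class.

**Ratio.** A stable value has *ratio* $\alpha\ge1$ if $\sigma(N)\ge c(N)/\alpha$ in every cost game of its class, or $\sigma(N)\le\alpha\,v(N)$ in every profit game of its class.

Following Dubey, Neyman and Weber [4], a *semivalue* is a value of the form
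$$\varphi_i(N,v)=\int_0^1\mathbb E\big[v(R_p\cup\{i\})-v(R_p\setminus\{i\})\big]\,d\mu(p),$$
where $\mu$ is a probability measure and $R_p$ contains each player independently with probability $p$. These values are called consistent semivalues in [10]. The uniform measure gives the Shapley value $SV$. For a *rescaled semivalue*, $\mu$ may be any finite measure.

### 2.1 Group Values

Given a value and an order of a group $S$, remove the members of $S$ in this order, and record the value of each in the subgame from which she is removed. We call the sum of these numbers the *total* of the order.

**Order Independence.** A value is *order-independent* if, for every game and every group, all orders of the group have the same total. This common total $\varphi_S(N,v)$ is the *sequential extension* of $\varphi$.

By [10], a value is order-independent if and only if it has a *potential*. This is a function $f$ on games with $f(\emptyset,v)=0$ and
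$$\varphi_i(N,v)=D_if(N,v):=f(N,v)-f(N\setminus\{i\},v).$$
In that case $\varphi_S(N,v)=f(N,v)-f(N\setminus S,v)$.

Every semivalue has a potential [10]. The potential of the Shapley value is denoted by $P$, and its sequential extension is the *Union Shapley value* $US$.

We write $\alpha_{\mathrm{cost}}(n)$ and $\alpha_{\mathrm{profit}}(n)$ for the infimum of the ratios of stable order-independent values on $\mathcal C_n$ and on $\mathcal P_n$.

## 3 Stable Sequential Extensions

Throughout the paper, $Z=(Z_i)_{i\in N}$ is a vector of independent exponential random variables with mean $1$. We think of $Z_i$ as the time at which player $i$ leaves, and write $N_t=\{i\in N:Z_i>t\}$.

**Lemma 1.** *For every value and every $t\in[0,\infty]$, the expected total of the players who leave by time $t$, in their order of departure, is $\int_0^t\mathbb E\,\sigma(N_s)\,ds$. In particular, if the value has a potential $f$, then*
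$$f(N,v)-\mathbb E f(N_t,v)=\int_0^t\mathbb E\,\sigma(N_s)\,ds.$$

*Proof.* Player $i$ leaves at time $s$ with density $e^{-s}=\Pr(i\in N_s)$, independently of the others. Her expected contribution is therefore $\int_0^t\mathbb E[\varphi_i(N_s,v)\mathbf 1\{i\in N_s\}]\,ds$. Summing over $i$ gives the claim. ∎

For the Shapley value, this is a form of the formula of Hart and Mas-Colell [6]:
$$P(N,v)=\int_0^\infty\mathbb E\,v(N_s)\,ds.\tag{1}$$
Hence, on average over orders, every efficient value assigns the total $P(N,v)$ to the grand coalition. Stability can force particular orders far from this average.

**Example 2.** Take a player $b$ and two disjoint teams of $r$ players each, so that $n=2r+1$. A coalition earns $1$ if it contains $b$ and a whole team, and $0$ otherwise. This game is totally balanced, and its core gives everything to $b$.

Under any rule that selects from the core, an order that starts with $b$ has total $1$. By Lemma 1, the average total is at most the expected time until both teams have lost a member, which is $3/(2r)$. So two orders differ by a factor of at least $(n-1)/3$. ⌟

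The simplest remedy is to rescale a semivalue until it becomes stable. The next result shows how far this goes. Proofs not given in the text are in the appendix.

**Proposition 2.** *Let $n\ge3$.*

- *The value $SV/H_n$ is stable on $\mathcal C_n$. Every rescaled semivalue that is stable on $\mathcal C_n$ has ratio at least $H_{n-1}/4$.*
- *The value $n\cdot SV$ is stable on $\mathcal P_n$. Every rescaled semivalue that is stable on $\mathcal P_n$ has ratio $\Omega(n/\ln n)$.*

### 3.1 Exponential value

For a cost game, let $\mathcal K$ be the polytope of non-negative stable vectors, and put
$$M(w)=\max_{x\in\mathcal K}w\cdot x\qquad\text{for } w\in\mathbb R_{\ge0}^N.$$
For a profit game, let $\mathcal K$ be the polytope of stable vectors with all coordinates at most $v(N)$, and put
$$M(w)=\min_{x\in\mathcal K}w\cdot x.$$
The bound on the coordinates does not change the minimum, because a stable vector truncated at $v(N)$ remains stable. In both cases, $x(w)$ denotes the lexicographically first optimal vertex.

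Let $\bar v=M(1,\dots,1)$. All coordinates of vectors in $\mathcal K$ lie in $[0,\bar v]$. If the core is non-empty, then $\bar v=v(N)$. We prove Theorems 4, 5 and 7 in terms of $\bar v$. They therefore extend to all monotone games if the ratio is measured against $\bar v$.

Setting $w_i=0$ gives the function $M$ of the subgame without $i$. Indeed, stable vectors restrict to stable vectors of the subgame. Conversely, a stable vector of the subgame extends to $N$ by $x_i=0$ in a cost game and by $x_i=v(N)$ in a profit game.

As a function of $w_i$, the optimum $M(w)$ is piecewise linear. It is convex with subgradient $x_i(w)$ for costs, and concave with supergradient $x_i(w)$ for profits. Consequently,
$$M(w)-M(0,w_{-i})=\int_0^{w_i}x_i(s,w_{-i})\,ds.\tag{2}$$

For $u\in(0,\infty]$, let $Z\wedge u$ be the vector with coordinates $\min(Z_i,u)$, and define
$$F_u(N,v)=\mathbb E\,M(Z\wedge u).$$

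**Lemma 3.** *For every monotone game, $D_iF_u(N,v)=\mathbb E\big[x_i(Z\wedge u)\,\mathbf 1\{Z_i<u\}\big]$.*

*Proof.* Condition on $Z_{-i}$, and let $\gamma(s)=x_i(s,Z_{-i}\wedge u)$. By (2), the conditional expected effect of removing $i$ is
$$\mathbb E\int_0^{\min(Z_i,u)}\gamma(s)\,ds=\int_0^u\gamma(s)e^{-s}\,ds=\mathbb E\big[\gamma(Z_i)\mathbf 1\{Z_i<u\}\big].\qquad∎$$

**Exponential value.** The *exponential value* of a monotone game is $EV(N,v)=\mathbb E\,x(Z)$.

In Example 1, the vector $x(Z)$ is $(0,1,1)$ if $Z_A>Z_B+Z_C$, which has probability $\frac14$. Otherwise it is almost surely $(1,0,0)$. This gives $(\frac34,\frac14,\frac14)$.

**Theorem 4.** *The exponential value is stable and order-independent on all monotone games. On monotone convex profit games and monotone concave cost games, its sequential extension is the Union Shapley value. On $\mathcal P_n$, it has ratio $\sqrt{2n}$.*

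*Proof.* The value is an average of stable vectors, and by Lemma 3 it has the potential $F_\infty$.

For convex profits and concave costs, the greedy algorithm is optimal [5, 19], which means that $M(w)=\int_0^\infty v(\{i:w_i>s\})\,ds$. By (1), we get $F_\infty=P$ on such a game and on all its subgames.

For the ratio, the case $\bar v=0$ is trivial, so scale the game to $\bar v=1$. For all $x\in[0,1]^N$, $R\subseteq N$ and $\theta>0$,
$$x(R)\le\frac1\theta\sum_{i\in R}Z_ix_i+\sum_{i\in N}\Big(1-\frac{Z_i}\theta\Big)_+ .\tag{3}$$
The last sum has expectation at most $n\theta/2$. Using a fixed stable vector of sum $1$, we get $\mathbb E\,M(Z)\le1$. Applying (3) to $x(Z)$ and $R=N$ gives $\sigma(N)\le1/\theta+n\theta/2$. It remains to take $\theta=\sqrt{2/n}$. ∎

Every potential we construct is a non-negative combination of expected values of $M$ under independent, identically distributed weights. Such a potential ignores the names of the players, does not decrease when a player is added, and does not change when a null player is added. The resulting group values are therefore non-negative. They also satisfy the axioms Symmetry, Null Player, Null Player Out, Potential and Balanced Contributions of [10].

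## 4 Cost Games

In a cost game, the vector $x(Z)$ may charge only a few players with large weights and recover little of the cost. Truncating the weights at $u$ limits this effect, but by Lemma 3 it forfeits the charges of players with $Z_i>u$. We combine all truncation levels with density $1/u$. The forfeited charges then telescope. Since the weights rarely exceed $2\ln n$, the combination violates stability by a factor of only about $\ln\ln n$.

For $n\ge3$, put $L=2\ln n$ and define
$$f(N,c)=\frac1{2+\ln L}\left(F_\infty(N,c)+\int_0^LF_u(N,c)\,\frac{du}u\right).\tag{4}$$
The integral converges because $0\le F_u\le u\bar c$.

**Theorem 5.** *For every $n\ge3$, the value with potential (4) is stable and has ratio $\ln\ln n+4$ on $\mathcal C_n$.*

No order-independent value does substantially better. In fact, any improvement in the ratio must be paid for with a proportional dependence on the order.

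**Theorem 6.** *Let $\ln\ln n>5$. There are a game in $\mathcal C_n$ and a number $A>0$ with the following property. For every stable value with ratio $\alpha$ on $\mathcal C_n$, one order of the grand coalition has total at most $A$, and one has total at least $A(\ln\ln n-4)/\alpha$.*

The game consists of about $\frac12\ln n$ classes of players, and a coalition pays only for its most expensive class. A random order empties the classes one after another, and so pays for each in turn. A carefully chosen order empties all of them in parallel.

**Corollary 1.** *For every $n\ge3$, we have $|\alpha_{\mathrm{cost}}(n)-\ln\ln n|\le4$.*

*Proof.* Theorem 5 gives the upper bound. The lower bound follows from Theorem 6 if $\ln\ln n>5$, and from $\alpha_{\mathrm{cost}}(n)\ge1$ otherwise. ∎

Theorem 5 can also be read as a statement about the Shapley value. By Lemma 1 and (1), the potential (4) equals $P(N,\sigma)$. Thus, every $(N,c)\in\mathcal C_n$ has a surrogate game $\sigma$ with
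$$\frac{c}{\ln\ln n+4}\le\sigma\le c$$
whose Shapley value is stable for $c$ in every subgame. Our group value is the Union Shapley value of this surrogate.

## 5 Profit Games

In a profit game, the difficulty comes from small weights, because a player with a small weight can be overpaid at little cost. The bound $\sqrt{2n}$ of Theorem 4 can be improved by raising all weights above a random threshold.

For large $n$, let
$$\lambda=\ln n,\qquad \ell=\Big\lfloor\frac{\lambda}{20\ln\lambda}\Big\rfloor,\qquad a=\frac{\ell^{1/4}}{\sqrt n}.$$
Put $W_i^s=Z_i+\mathbf 1\{Z_i>s\}$ and define
$$f(N,v)=\frac1a\int_a^{2a}\mathbb E\,M(W^s)\,ds.\tag{5}$$

**Theorem 7.** *For all sufficiently large $n$, the value with potential (5) is stable and has ratio $O\big(\sqrt n\,(\ln\ln n/\ln n)^{1/4}\big)$ on $\mathcal P_n$.*

The proof uses the dual of $M$, which is a fractional packing of coalitions. Coalitions with many low-weight members can carry little of this packing. Those with few low-weight members can be replaced by a random sample of them that survives a slightly lower threshold.

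The exponent $1/4$ cannot be improved.

**Theorem 8.** *There is a constant $\varepsilon>0$ such that, for all sufficiently large $n$, no stable order-independent value on $\mathcal P_n$ has ratio $\varepsilon\sqrt n\,(\ln n\cdot\ln\ln n)^{-1/4}$.*

Here we compare more than two orders in a single game. We alternately add and remove players, within a family of games whose potentials must all be small. Stability forces the potential to rise during the additions, and a small ratio prevents it from falling equally far during the removals.

**Corollary 2.** $\alpha_{\mathrm{profit}}(n)=\sqrt n/(\ln n)^{1/4+o(1)}$.

## 6 Conclusions

We showed that sequential elimination can be applied to stable assessments, and we measured the efficiency this costs on monotone totally balanced games. The loss is doubly logarithmic for costs and close to $\sqrt n$ for profits. In both cases, nonlinear values based on exponential weights do far better than any rescaled semivalue.

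Some questions remain. Our bounds for profit games differ by a factor of $O(\sqrt{\ln\ln n})$. The values in Theorems 5 and 7 depend on a bound on the number of players, and it would be useful to remove this dependence without loss. An axiomatization of the exponential value would also be of interest.

## A Omitted Proofs

### Proof of Proposition 2

**The Shapley value.** By (1),
$$SV_i(N,v)=\int_0^\infty\mathbb E\big[v(N_s)-v(N_s\setminus\{i\})\big]\,ds.$$
If $x$ is in the core of a cost game $(S,c)$, then $c(S)-c(S\setminus\{i\})\le x_i$ for every $i\in S$. Hence, on $\mathcal C_n$, for every non-empty $T$,
$$\sum_{i\in T}SV_i(N,c)\le\int_0^\infty\mathbb E\,c(T\cap N_s)\,ds\le c(T)\,\mathbb E\max_{i\in T}Z_i=H_{|T|}\,c(T).$$
On $\mathcal P_n$ the first inequality is reversed, and the integral is at least $v(T)\,\mathbb E\min_{i\in T}Z_i=v(T)/|T|$.

**Lower bound for costs.** Let $\varphi$ be a stable rescaled semivalue with ratio $\alpha$. Its potential $f$ is linear and symmetric.

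Let $G(k)$ be the potential of the $k$-player game in which every non-empty coalition costs $1$. This game is totally balanced, so $G(k)-G(k-1)\ge1/(\alpha k)$ for $k\le n$. Therefore
$$G(n)\ge G(n-1)\ge H_{n-1}/\alpha.$$
The same game is the sum of the $k$ games $S\mapsto\mathbf 1\{i\in S\}/|S|$, so each of them has potential $G(k)/k$.

Take $|N|=n$ and a set $T\subseteq N$ of size $t=\lfloor n/2\rfloor$. For $S\ne\emptyset$, let
$$c(S)=|S\setminus T|+\frac{|S\cap T|}{|S|}.$$
This game is monotone. Charging $1$ to the members of $S\setminus T$ and $1/|S|$ to the members of $S\cap T$ gives a core vector of $(S,c)$. The players in $T$ are null in the first summand, so
$$1=c(T)\ge t\left(\frac tnG(n)-\frac{t-1}{n-1}G(n-1)\right)\ge\frac{t(n-t)}{n(n-1)}G(n-1)\ge\frac{H_{n-1}}{4\alpha}.$$

**Lower bound for profits.** Let $\mu$ be the measure of a stable rescaled semivalue with ratio $\alpha$. The $k$-player game in which only the grand coalition earns $1$ shows that $\int p^{k-1}d\mu\le\alpha/k$ for $k\le n$.

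Let $m=\lceil n/2\rceil$ and $d=\lceil2\log_2n\rceil$. Take disjoint sets $T$ and $A$ of sizes $m$ and $m-1$. Define $v(S)=|S\cap T|/m$ if $T\subseteq S$ or $|A\setminus S|<d$, and $v(S)=0$ otherwise.

This game is monotone. If $v(S)>0$, paying $1/m$ to each member of $S\cap T$ gives a core vector of $(S,v)$, so the game is totally balanced. For a fixed $i\in T$, stability of $T$ gives
$$1\le\int_0^1\Big(\Pr\big(|A\setminus R_p|<d\big)+m\Pr\big(|A\setminus R_p|\ge d,\ T\setminus\{i\}\subseteq R_p\big)\Big)\,d\mu(p).$$

Let $j=\lfloor(m-1)/(2d)\rfloor$. If $|A\setminus R_p|<d$, a uniformly random $j$-element subset of $A$ lies in $R_p$ with probability at least $\frac12$. Hence the first probability is at most $2p^j$.

Given their number, the players of $A\cup(T\setminus\{i\})$ missing from $R_p$ form a uniformly random subset. Since $A$ is half of this set, the second probability is at most $2^{-d}\le n^{-2}$.

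Thus $1\le\alpha\big(2/(j+1)+1/n\big)$, and so $\alpha=\Omega(n/\ln n)$. ∎

### Proof of Theorem 5

**Stability.** Fix $u$ and condition on $Z_{-i}$. By convexity of $M$, the number $x_i(Z\wedge u)$ is non-decreasing in $Z_i$. It is therefore non-positively correlated with the event $Z_i<u$, and Lemma 3 gives
$$D_iF_u\le(1-e^{-u})\,\mathbb E\,x_i(Z\wedge u).$$
Hence $\sum_{i\in T}D_iF_u\le\min(u,1)\,c(T)$ for every coalition $T$. The same bound holds for $u=\infty$. Since
$$1+\int_0^L\min(u,1)\,\frac{du}u=2+\ln L,$$
the value is stable.

**Ratio.** We may assume $\bar c=1$. Fix $Z$ with positive coordinates, and put
$$m(u)=M(Z\wedge u),\qquad r(u)=\sum_{i:Z_i<u}x_i(Z\wedge u).$$
The function $m$ is continuous and piecewise linear.

Let $u$ be a point where $m$ is differentiable and which differs from all $Z_i$. The function $u'\mapsto(Z\wedge u')\cdot x(Z\wedge u)$ is at most $m(u')$ and equals it at $u'=u$. Their derivatives at $u$ therefore agree:
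$$m'(u)=\sum_{i:Z_i>u}x_i(Z\wedge u).$$
It follows that $m(u)\le u\,r(u)+u\,m'(u)$, or equivalently
$$\frac{r(u)}u\ge-\frac{d}{du}\,\frac{m(u)}u .$$
For $u<\min_iZ_i$, we have $m(u)/u=\bar c=1$. Integrating gives
$$\int_0^Lr(u)\,\frac{du}u\ge1-\frac{m(L)}L.\tag{6}$$
Since all coordinates of $x(Z)$ lie in $[0,1]$, we also have
$$m(L)\le M(Z)\le L\sum_ix_i(Z)+\sum_i(Z_i-L)_+ .\tag{7}$$

Combine (6) and (7) and take expectations. By Lemma 3 and the equality $\mathbb E(Z_i-L)_+=e^{-L}$,
$$(2+\ln L)\,\sigma(N)\ge1-\frac{ne^{-L}}L=1-\frac1{2n\ln n}.$$
For $n\ge3$, we have $2+\ln L\le2n\ln n-1$. Hence $1/\sigma(N)\le3+\ln L\le\ln\ln n+4$. ∎

### Proof of Theorem 6

**The game.** In this proof, let $L=\lfloor\frac12\ln n\rfloor$ and $B=L^3$. The assumption on $n$ gives $L\ge74$ and $\ln L\ge\ln\ln n-1$.

For each $t\in\{1,\dots,L\}$, *class* $t$ consists of $t$ *queues*. Each of these queues is a list of $\lfloor B/t\rfloor$ *blocks*, and each of these blocks has $m_t=\lfloor e^{t-1}\rfloor$ players. All blocks are disjoint. The number of players is at most $L^3e^L\le e^{2L}\le n$.

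Let $b_t(S)$ be the number of blocks of class $t$ that meet $S$, and define
$$c(S)=\max_t\frac{b_t(S)}t.$$
This game is monotone. To obtain a core vector of $(S,c)$, choose a maximizing $t$. In every block of class $t$ that meets $S$, charge $1/t$ to one member of $S$. Thus the game belongs to $\mathcal C_n$. Put $A=B(1+\sqrt2/L)$.

**A cheap order.** Call a remaining player *active* if she belongs to the first non-empty block of her queue. Let each active player leave at rate $1$, independently of the others.

The set $T$ of active players always satisfies $c(T)\le1$. The next player to leave is uniform in $T$, so by stability her expected value is at most $1/|T|$. This is also the expected time until she leaves. Hence the expected total is at most the expected duration of the process.

The time needed to empty a block of class $t$ is a sum of independent exponential variables with rates $m_t,m_t-1,\dots,1$. Its mean is $H_{m_t}\le t$ and its variance is less than $2$. The time needed to empty a queue of class $t$ therefore has mean at most $B$ and variance at most $2B/t$.

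The variances of all queues sum to at most $2BL$. The expected maximum of finitely many random variables is at most their largest mean plus the square root of the sum of their variances. So the expected duration is at most $B+\sqrt{2BL}=A$, and some order has total at most $A$.

**An expensive order.** By Lemma 1, some order has total at least
$$\frac1\alpha\int_0^\infty\mathbb E\,c(N_s)\,ds.$$
For $t\ge4$, put $s_t=t-2-\ln t>0$. For $t\ge5$, we have $s_t-s_{t-1}\ge1-1/(t-1)$.

Since $m_t\ge e^{t-2}$, for $s\le s_t$ a block of class $t$ misses $N_s$ with probability at most $\exp(-m_te^{-s_t})\le e^{-t}$. Each class has at least $B-L$ blocks. Using class $t$ on the interval $[s_{t-1},s_t]$, we obtain
$$
\begin{aligned}
\int_0^\infty\mathbb E\,c(N_s)\,ds&\ge(B-L)\sum_{t=5}^L\frac{1-e^{-t}}t\Big(1-\frac1{t-1}\Big)\\
&\ge(B-L)\sum_{t=5}^L\Big(\frac1t-\frac1{t(t-1)}-e^{-t}\Big)\\
&\ge(B-L)(\ln L-2).
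\end{aligned}
$$
Finally, $(B-L)/A\ge1-2/L$ and $(1-2/L)(\ln L-2)\ge\ln L-3\ge\ln\ln n-4$. ∎

### Proof of Theorem 7

We may assume $\bar v=1$. Then $v(T)\le1$ for all $T$, and $\mathcal K\subseteq[0,1]^N$. Define
$$V_i^s=(Z_i+1)\mathbf 1\{Z_i>s\},\qquad G(s)=\mathbb E\,M(V^s),\qquad\delta=a/\lambda.$$
The function $G$ is non-increasing. Using a fixed stable vector of sum $1$, we get
$$0\le G(s)\le\mathbb E\,M(W^s)\le2.$$

We use McDiarmid's inequality [13]. Suppose that a function $Y$ of independent variables changes by at most $c_i$ when the $i$-th variable is changed. Then $\Pr(Y-\mathbb EY>t)\le\exp(-2t^2/\sum_ic_i^2)$ for all $t>0$.

**Lemma 9.** *For all sufficiently large $n$ and all $s\in[a,2a]$,*
$$\mathbb E\,M(W^s)\le\Big(1+\frac1\lambda\Big)G(s-\delta)+\frac{ns^2}\ell+\frac1\lambda.$$

*Proof.* Let $R=\{i:Z_i\le s\}$. Condition on $R$ and on $Z_j$ for all $j\notin R$. Put $w_i=s$ for $i\in R$ and $w_j=Z_j+1$ for $j\notin R$. Then $M(W^s)\le M(w)$.

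By linear programming duality [18], there are numbers $y_T\ge0$ with
$$\sum_{T\ni i}y_T\le w_i\ \text{ for all } i,\qquad\sum_Ty_Tv(T)=M(w).$$
The numbers $y_T$ with $|T\cap R|>\ell$ sum to at most $s|R|/\ell$. Set them to zero. Now
$$\sum_Ty_Tv(T)\ge M(w)-s|R|/\ell.\tag{8}$$

Let $R'=\{i\in R:Z_i>s-\delta\}$. Under our conditioning, each member of $R$ belongs to $R'$ independently, with probability
$$q\ge\delta e^{-s}/s\ge\lambda^{-2}.$$
By the choice of $\ell$, we have $q^{-\ell}\le n^{1/10}$. Define
$$y'_T=y_T\,q^{-|T\cap R|}\,\mathbf 1\{T\cap R\subseteq R'\},\qquad\rho_j=\sum_{T\ni j}y'_T.$$
Then $\mathbb E\,y'_T=y_T$. We compare $\rho_j$ with $V_j^{s-\delta}$ in three cases.

- If $j\in R\setminus R'$, then $\rho_j=0$.
- If $j\in R'$, then $\rho_j\le n^{1/10}s\le1\le V_j^{s-\delta}$.
- If $j\notin R$, then $\mathbb E\rho_j\le w_j=V_j^{s-\delta}$.

In the last case, changing whether a player $i\in R$ belongs to $R'$ changes $\rho_j$ by at most
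$$c_i=n^{1/10}\sum_{T\ni i,j}y_T.$$
We have $c_i\le n^{1/10}s$ and $\sum_{i\in R}c_i\le n^{1/10}\ell w_j$. Hence, for large $n$,
$$\sum_{i\in R}c_i^2\le n^{1/5}s\ell w_j\le n^{-1/4}w_j.$$
McDiarmid's inequality gives $\Pr(\rho_j-w_j>t)\le\exp(-2tn^{1/4}/\lambda)$ for $t\ge w_j/\lambda$. Since $w_j\ge1$, for large $n$ we get
$$\mathbb E\big(\rho_j-(1+1/\lambda)w_j\big)_+\le\int_{1/\lambda}^\infty e^{-2tn^{1/4}/\lambda}\,dt\le\frac1{n\lambda}.\tag{9}$$

The vector $x'=x(V^{s-\delta})$ is stable and lies in $[0,1]^N$. Therefore
$$\sum_Ty'_Tv(T)\le\sum_j\rho_jx'_j\le\Big(1+\frac1\lambda\Big)M(V^{s-\delta})+\sum_{j\notin R}\big(\rho_j-(1+1/\lambda)w_j\big)_+.$$
Take conditional expectations and apply (8) and (9). Removing the conditioning and using $\mathbb E|R|\le ns$ proves the lemma. ∎

**Stability.** The function $t\mapsto\Pr(W_i^s>t)$ equals the density of $W_i^s$ outside $[s,s+1]$. On this interval it equals $e^{-s}$, while the density is zero. The computation in Lemma 3 thus gives
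$$D_i\,\mathbb E\,M(W^s)=\mathbb E\,x_i(W^s)+J_i(s),\tag{10}$$
where
$$J_i(s)=e^{-s}\,\mathbb E\big[M(s+1,W^s_{-i})-M(s,W^s_{-i})\big]\ge0.$$
Hence the value is an average of stable vectors plus a non-negative vector, and so it is stable.

**Ratio.** We first bound the terms $J_i$. Temporarily give each player her own threshold $s_i$. The expected value of $M$ is then
$$\mathbb E\left[\int_0^{s_i}e^{-t}M(t,W_{-i})\,dt+\int_{s_i}^\infty e^{-t}M(t+1,W_{-i})\,dt\right].$$
Its partial derivative in $s_i$ is continuous in all thresholds, and equals $-J_i(s)$ when they all equal $s$. Hence $\sum_iJ_i(s)=-\frac d{ds}\mathbb E\,M(W^s)$, and
$$\frac1a\int_a^{2a}\sum_iJ_i(s)\,ds\le\frac2a.\tag{11}$$

Now let $x=x(W^s)$ and $R=\{i:Z_i\le s\}$. Players outside $R$ have weights at least $1$, so
$$\mathbb E\,x(N\setminus R)\le\mathbb E\,M(W^s)\le2.$$
For the players in $R$, we have
$$\sum_{i\in R}Z_ix_i=M(W^s)-V^s\cdot x\le M(W^s)-M(V^s).$$
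By Lemma 9, the expectation of the right-hand side is at most
$$G(s-\delta)-G(s)+\frac3\lambda+\frac{4na^2}\ell.$$
The average of $G(s-\delta)-G(s)$ over $[a,2a]$ is at most $2\delta/a=2/\lambda$. Also, $4na^2/\ell=4/\sqrt\ell$. The whole expression therefore has average at most $9/\sqrt\ell$.

Combining this with (3), (10) and (11), we obtain
$$\sigma(N)\le\frac2a+2+\frac9{\theta\sqrt\ell}+\frac{n\theta}2$$
for every $\theta>0$. The choice $\theta=n^{-1/2}\ell^{-1/4}$ gives $\sigma(N)\le2+12\sqrt n/\ell^{1/4}$. ∎

### Proof of Theorem 8

Let $\lambda=\ln n$ and $\alpha=\varepsilon\sqrt n\,(\lambda\ln\lambda)^{-1/4}$. The constant $\varepsilon$ is chosen at the end, and $n$ is large in terms of $\varepsilon$. All implied constants are absolute.

Suppose that a stable value with potential $f$ has ratio $\alpha$ on $\mathcal P_n$. We use only games whose players come from a fixed set $U$ of size $n$. Averaging over the permutations of $U$ preserves stability, the ratio and the existence of a potential. We may therefore assume that interchangeable players receive equal values.

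By stability, all values are non-negative. Hence $f\ge0$, and adding players never decreases $f$.

**The games.** Put
$$d=\lceil\lambda\rceil,\quad h=\lceil24\alpha d\rceil,\quad k=\Big\lfloor\frac n{5h}\Big\rfloor,\quad m=\Big\lceil\frac{16\alpha}k\Big\rceil,\quad r=\Big\lfloor\frac n{2km}\Big\rfloor,\quad g=\frac{kd}{16h}.$$
Here $k=\Theta(n/(\alpha\lambda))$. The quantity $\alpha^2\lambda/n=\varepsilon^2\sqrt{\lambda/\ln\lambda}$ tends to infinity and is $o(\lambda)$. It follows that
$$m\le\lambda,\qquad r=\Theta(n/\alpha),\qquad g=\Theta\big(n/(\alpha^2\lambda)\big),\qquad\lceil2/g\rceil\le\lambda.\tag{12}$$

Choose in $U$ a player $b$ and $k$ *sectors*. Each sector consists of a *pool* of $2h$ players and $m$ *teams* of $r$ players. These sets can be chosen disjoint and without $b$, because $1+2hk+kmr\le n$.

A *configuration* consists of a set $N\subseteq U$ containing $b$ and an integer quota $h_j\ge h$ for each sector $j$. We require that $N$ contain at most $h_j+d$ players of pool $j$.

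In the game of a configuration, a coalition $S\subseteq N$ earns $1$ if it contains $b$ and, for some $j$, both a whole team of sector $j$ and at least $h_j$ players of pool $j$. All other coalitions earn $0$. This game is monotone. It is totally balanced because the worth of any subgame can be given to $b$.

Call a sector *idle* if $N$ contains none of its teams in full. Changing the quota of an idle sector does not change the game.

**Step 1: In every configuration, $f\le\frac14$.**

Let $\tau_j$ be the first time $s$ at which $N_s$ contains fewer than $h_j$ players of pool $j$. It is a sum of at most $d+1$ independent exponential variables with rates at least $h$. Thus $\mathbb E\,e^{h\tau_j/2}\le2^{d+1}$.

We have $v(N_s)=0$ for $s\ge\max_j\tau_j$. Lemma 1 and Jensen's inequality give
$$f(N,v)\le\alpha\,\mathbb E\max_j\tau_j\le\frac{2\alpha}h\ln\big(k2^{d+1}\big)\le\frac{6\alpha d}h\le\frac14.$$
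In particular, the value of $b$ is at most $\frac14$.

**Step 2: Adding pool players raises $f$.**

Suppose that each sector $j$ in a set $I$ has all its teams present and exactly $h_j\le2h-d$ pool players present. Suppose also that $|I|\ge k/2$. We claim that adding $d$ pool players to each sector in $I$ raises $f$ by at least $g$.

Start from the enlarged configuration and remove the added players as follows. Suppose that at least $k/4$ sectors in $I$ still contain an added player. One of these sectors has a team whose values sum to at most $\frac14$. Otherwise all values would sum to more than $km/16\ge\alpha$.

This team, player $b$ and the present pool players of its sector together earn $1$. By stability and Step 1, these pool players receive at least $\frac12$ in total. They are interchangeable and there are at most $2h$ of them, so each receives at least $1/(4h)$. Remove an added player from this pool, and repeat.

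When the procedure stops, more than $k/4$ sectors have lost all $d$ added players. So $f$ has fallen by at least $kd/(16h)=g$. Removing the remaining added players does not increase $f$. This proves the claim.

**Step 3: Repeating the increase.**

Start with $N=\{b\}$ and all quotas equal to $h$. Put $Q=\lceil2/g\rceil$ and $t=\ln(4m)/r$. In round $\nu=1,\dots,Q$, do the following.

1. Let $I$ be the set of idle sectors. In each of them, set the quota to $h+(\nu-1)d$, add all missing team members, and fill the pool up to the quota.
2. Add $d$ further pool players to each sector in $I$.
3. Replace $N$ by $N_t$, using fresh exponential variables. If $b$ has left, add her back.

Before round $\nu$, every pool has at most $h+(\nu-1)d$ players present, and $h+Qd\le2h$ by (12). Hence these operations are possible and produce configurations.

In the first round, all sectors are idle. After operation 3, each sector fails to be idle with probability at most $me^{-rt}=\frac14$. By Markov's inequality, every round therefore starts with $|I|\ge k/2$ with probability at least $\frac12$.

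Operations 1 and 2 never decrease $f$. By Step 2, they increase it by at least $g/2$ in expectation. By Lemma 1, operation 3 decreases it by at most $\alpha t$ in expectation. From (12),
$$\frac{\alpha t}g=O\Big(\frac{\alpha^4\lambda\ln\lambda}{n^2}\Big)=O(\varepsilon^4).$$
Choose $\varepsilon$ so that $\alpha t\le g/4$. After $Q$ rounds, the expected potential is at least $Qg/4\ge\frac12$. This contradicts Step 1. ∎
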